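\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{enumitem}
\setlist{nosep}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\xb}{\bar{x}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{What the shifted empirical Gittins policy learns in an M/G/1 queue: ties and Brownian schedules}
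\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The shifted empirical Gittins policy schedules an M/G/1 queue from $n$ job size samples, rounded up to a grid of step $1/\Delta$. Its mean response time is known to approach the optimum. We ask whether the schedule itself converges. For a continuous size distribution, the answer depends on whether the Gittins index has a tie: two local minima at the same level, the first being a running minimum.

Without ties, the schedule and the response time distribution converge to those of the Gittins policy whenever $\Delta\to\infty$. With ties, they converge in law and the limit schedule is random: the Gittins index of a Brownian path breaks the ties. This second result assumes a finite variance and, if the samples are rounded, a Lipschitz density of bounded variation and $\Delta\gg n^{1/4}$. Removing the randomness has a price. Over a sufficiently large class of Lipschitz densities on $[0,1]$, a learner with a reproducible schedule can have worst-case regret $O(\delta_n)$ if and only if $\sqrt n\,\delta_n\to\infty$. Finally, the decay rate of the response time tail can fail to be learned even without ties.
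\end{abstract}

\section{Introduction}

We study a single-server queue with Poisson arrivals and free preemption. The scheduler sees how long each job has been served, but not its size. What is known about this model depends on the information available on the size distribution.
\begin{itemize}
\item If the distribution is given, the Gittins index policy minimizes the mean response time \cite{SH21}.
\item If only $n$ samples are given, Gast, Gaujal and Obrecht \cite{GGO} round each sample up to a multiple of $1/\Delta$ and use the Gittins index of the resulting empirical distribution. For Lipschitz densities bounded below on $[0,1]$, they show that the mean response time tends to the optimum.
\item Ramakrishna, Harlev and Scully \cite{RHS} show that the rounding can be omitted. They bound the mean response time of the empirical Gittins policy for general size distributions.
\end{itemize}

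These guarantees are about the mean. In their numerical section, the authors of \cite{GGO} also run the learned policy and the Gittins policy on the same ten jobs, and they obtain visibly different schedules. This suggests the question of the present paper: \emph{does the difference disappear as $n$ grows?} For instance, do two operators who train on independent samples end up giving the same job the same response time?

The mean cannot decide this, since with exponential sizes all work-conserving non-clairvoyant policies have the same mean. Closeness of the indices does not decide it either, because the order of service is a discontinuous function of the index. We identify the limit of the learned schedule and characterize the distributions for which it still depends on the samples.

\section{Problem description}\label{sec:problem}

Jobs arrive in an initially empty queue at the times $r_1<r_2<\cdots$ of a Poisson process of rate $\lambda$. Their sizes $X_1,X_2,\dots$ are i.i.d., with a \emph{continuous} distribution function $F$ on $(0,\infty)$, and $\rho=\lambda\E X<1$. We call $(r_i,X_i)_{i\ge1}$ the \emph{input}. Let $\bar F=1-F$, let $\xb\le\infty$ be the right end of the support, and let $G(x)=\int_0^x\bar F$. Both $F$ and $G$ are continuous on the compact interval $[0,\xb]$ and constant beyond it. The Gittins index at age $x<\xb$ is
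\begin{equation}\label{eq:gittins}
\nu(x)=\sup_{x<y\le\xb}\frac{F(y)-F(x)}{G(y)-G(x)}.
\end{equation}

A \emph{step index} is a function $\kappa:[0,\infty)\to(-\infty,\infty]$ that is nondecreasing on each interval $[b_k,b_{k+1})$ of a locally finite partition. Its policy serves the job whose age has the largest index, and the earliest arrival if there are several. This policy switches finitely often in finite time. A step index attains its infimum on every bounded interval that contains its left end.

The samples $S_1,\dots,S_n$ have distribution $F$ and are independent of each other and of the input. Let $\Delta=\Delta_n\to\infty$ and $D_n=\Delta^{-1}\N\cup\{\infty\}$, and let $\lceil x\rceil_\Delta$ be the first point of $D_n$ that is at least $x$. We allow $\Delta=\infty$, which means $D_n=[0,\infty]$ and no rounding. Let $F_n$ be the empirical distribution function of the $\lceil S_k\rceil_\Delta$, and let $G_n(x)=\int_0^x(1-F_n)$.

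\begin{definition}[Shifted empirical Gittins policy]
At the ages of $D_n$ below the largest shifted sample, $\hat\nu_n$ is given by \eqref{eq:gittins} with $F_n,G_n$ in place of $F,G$. At all other ages $\hat\nu_n=+\infty$, so these ages are not preemptible. The learned policy is the policy of the step index $\hat\nu_n$.
\end{definition}

The policy of \cite{GGO} also forbids preemption near $\xb$. If that zone shrinks to nothing, Theorem~\ref{th:main} below is unaffected, because its proof only uses the index on compact subsets of $[0,\xb)$.

A \emph{schedule} $a=(a_i)$ gives the age $a_i(t)$ of each job at each time. The function $a_i$ is nondecreasing, vanishes up to $r_i$ and is at most $X_i$, and $\sum_ia_i(t)$ is the work done by time $t$ by a work-conserving server. Job $i$ is \emph{present} at $t$ if $r_i\le t$ and $a_i(t)<X_i$. Its response time is $T_i$. Schedules converge if each $a_i$ converges uniformly. For a given input they form a compact metrizable space, since each $a_i$ is $1$-Lipschitz.

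The number $N$ of jobs in the first busy period and its length $B$ do not depend on the schedule. The \emph{response time distribution} of $a$ is
\[
\cL(a)=\frac{1}{\E N}\,\E\sum_{i\le N}\delta_{T_i},
\]
where the expectation is over the input only. For an index policy this is the stationary distribution. We write $\cL_n$ for that of the learned policy. It is random through the samples.

The limit indices will not be step indices, so we need to say what it means to schedule according to them. We use the convention $\inf\emptyset=+\infty$.

\begin{definition}[Following an index]\label{def:follow}
A schedule \emph{follows} $\kappa:[0,\xb)\to[-\infty,\infty]$ if the following holds for all jobs $i\ne j$.
\begin{enumerate}[label=(R\arabic*)]
\item If $i$ is present throughout $[s,t]$, then $\inf_{[a_j(s),a_j(t))}\kappa\ge\inf_{[a_i(s),a_i(t)]}\kappa$.
\item If $i<j$ and $i$ is present at $t$, then $a_j(t)\le a_i(t)$ and $\inf_{[0,a_j(t))}\kappa\ge\inf_{[a_j(t),a_i(t)]}\kappa$.
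\end{enumerate}
A \emph{Gittins schedule} is a schedule that follows $\nu$.
\end{definition}

Rule (R1) expresses priority to the largest index, in a form that allows processor sharing. Rule (R2) expresses arrival order among jobs of the same age. For example, FCFS follows every increasing function, and the foreground-background policy FB follows every decreasing one.

\begin{lemma}\label{lem:step}
The schedule of a step index $\kappa$ follows $\kappa$.
\end{lemma}

\begin{proof}
Job $j$ is served at each age $y\in[a_j(s),a_j(t))$ at some time $u\in[s,t)$, and then $\kappa(y)\ge\kappa(a_i(u))$. This is (R1). For (R2), assume $a_j(t)>0$. Let $y$ minimize $\kappa$ on $[0,a_j(t))$, and let $u$ be the time at which $j$ is served at age $y$. Since $i<j$, we have $\kappa(a_i(u))<\kappa(y)$. Hence $a_j(t)\le a_i(u)\le a_i(t)$.
\end{proof}

\begin{definition}[Tie]
A function $\kappa$ on $[0,\xb)$ has a \emph{tie at level $c$} if it has two local minimizers $q<p$, not necessarily strict, such that $\kappa(q)=\kappa(p)=\inf_{[0,q]}\kappa=c$. We write $\Theta$ for the set of finite levels at which $\nu$ has a tie.
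\end{definition}

The set $\Theta$ is countable, as a local minimum value is an infimum over an interval with rational ends. It is empty if the hazard rate is strictly monotone. It is not empty for exponential sizes, nor for the Lipschitz density on $[0,1]$ built in Section~\ref{ssec:price}.

A \emph{learner} maps $n$ samples to a work-conserving non-clairvoyant policy that restarts at each busy period. Train it on two independent sets of samples and run both policies on the same input. The learner is \emph{reproducible at $F$} if, for every $i$, the difference between the two response times of job $i$ tends to $0$ in probability.

\subsection{Contribution and positioning}

Our main result, Theorem~\ref{th:main}, identifies the limit of the learned schedule. If $\Theta=\emptyset$, it is the unique Gittins schedule. Otherwise, under Assumption~\ref{ass:1}, it is a random Gittins schedule, selected by a Gaussian process. Three further results complete the picture.
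\begin{itemize}
\item For exponential sizes and $\Delta\gg n^{1/4}$, the distribution $\cL_n$ comes close to that of \emph{any} continuous index without ties, with probability bounded away from zero (Theorem~\ref{th:mm1}).
\item On the class of densities of \cite{GGO}, with suitable constants, no reproducible learner has worst-case regret $O(n^{-1/2})$. A simple tilt of the empirical index is reproducible and attains any slower rate (Theorem~\ref{th:price}).
\item If the hazard rate has a finite positive limit, the tail decay rate of $\cL_n$ approaches the worst possible one with at least an explicit probability (Theorem~\ref{th:tail}). For Erlang-$2$ sizes this probability exceeds $0.2$, although the Gittins policy has the best possible decay rate.
\end{itemize}

To our knowledge, earlier guarantees for learned or perturbed Gittins policies \cite{GGO,RHS,MNPZ} concern mean costs. Tails are studied in \cite{SvK} for a known distribution, and we borrow from there the role of the age of lowest priority. The stopping problem of Section~\ref{sec:ties} is the ``Gittins game'' of \cite{SH21}.

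Some of our ideas have counterparts in other fields. Concave majorants of Brownian paths describe monotone estimators on flat regions \cite{BBBB,CD99}. Bandit algorithms can allocate randomly between tied arms \cite{KZ21}, and stability is known to conflict with regret in that setting \cite{CL26}. Our notion of reproducibility is an asymptotic version of that of \cite{ILPS}, without shared random bits, and our lower bound uses the classical contiguity argument against superefficiency \cite{vdV}. The main new step is Proposition~\ref{prop:stab}, which passes from very irregular indices to schedules.

\section{Ties and the Brownian index}\label{sec:ties}

\subsection{A second-order index}

For $\theta>0$, let $P_\theta=F-\theta G$. By \eqref{eq:gittins}, $\nu(x)\le\theta$ if and only if $x$ maximizes $P_\theta$ on $[x,\xb]$. If $\nu(x)<\theta$, then $x$ is the only maximizer. The index $\nu$ is lower semicontinuous (l.s.c.), as a supremum of continuous functions. It is finite on a dense set, because the maximizers of $P_\theta$ on $[x,\xb]$ tend to $x$ as $\theta\to\infty$.

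Let $M_\theta$ be the set of local minimizers of $\nu$ with value $\theta$. The ages split into three sets: $\{\nu>\theta\}$, $M_\theta$, and the closure of $\{\nu<\theta\}$. For $x\in M_\theta$, let
\[
Y(x)=\{y\in(x,\xb]:P_\theta(y)=P_\theta(x)\}
\]
be the set where the supremum in \eqref{eq:gittins} is attained. For a continuous function $\phi$ on $[0,\xb]$, define
\[
\beta^\phi_\theta(x)=\sup_{y\in Y(x)}\frac{\phi(y)-\phi(x)}{G(y)-G(x)}\qquad(x\in M_\theta).
\]
Set $\beta_\theta^\phi=+\infty$ on $\{\nu>\theta\}$, and $\beta_\theta^\phi=-\infty$ on the closure of $\{\nu<\theta\}$.

\begin{lemma}\label{lem:structure}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $\nu\ge\theta$ on $[z,b)$, the maximum of $P_\theta$ over $[z,\xb]$ is attained in $[b,\xb]$. It is also attained at every point of $M_\theta\cap[z,b)$.
\item Every $x\in M_\theta$ is a local maximizer of $P_\theta$, and $Y(x)\ne\emptyset$.
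\item The function $\beta^\phi_\theta$ is l.s.c., is larger than $-\infty$ on $M_\theta$, and is finite on a dense subset of $M_\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\theta'<\theta$, a maximizer $y$ of $P_{\theta'}$ on $[z,\xb]$ equals $\xb$ or has $\nu(y)\le\theta'$. So it lies in $[b,\xb]$. Letting $\theta'\uparrow\theta$ gives the first claim. The second follows because $x\in M_\theta$ maximizes $P_\theta$ on $[x,\xb]$.

(b) Apply (a) to a neighbourhood $[z,b)$ of $x$.

(c) Let $x\in M_\theta$. By (b), $\beta_\theta^\phi(x)>-\infty$. By (a), each $y\in Y(x)$ belongs to $Y(x')$ for all $x'\in M_\theta$ near $x$. At the other points near $x$ we have $\beta^\phi_\theta=+\infty$. This gives lower semicontinuity at $x$, and it is clear outside $M_\theta$.

Now let $y_c$ maximize $\phi-cG$ on the compact set $\{x\}\cup Y(x)$. As $c\to\infty$, we have $y_c\to x$. For large $c$, therefore, $y_c\in M_\theta$ and $Y(y_c)\subset Y(x)$, so that $\beta^\phi_\theta(y_c)\le c$.
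\end{proof}

\begin{definition}[Tie-breaker]
A \emph{tie-breaker} is a family $(\beta_\theta)_{\theta\in\Theta}$ of functions on $[0,\xb)$ such that each $\beta_\theta$
\begin{itemize}
\item is $+\infty$ on $\{\nu>\theta\}$ and $-\infty$ on the closure of $\{\nu<\theta\}$,
\item has the three properties of Lemma~\ref{lem:structure}(c),
\item has no tie at a finite level.
\end{itemize}
\end{definition}

\subsection{The Brownian index}

Assume $\E X^2<\infty$. Let $Z_\theta(x)$ be the centered Gaussian process, continuous in $x\in[0,\xb]$, that has the same covariances as the variables $\one\{X\le x\}-\theta\min(X,x)$. We call $\beta_\theta^Z:=\beta_\theta^{Z_\theta}$ the \emph{Brownian index}. The name reflects the fact, proved next, that $Z_\theta$ has independent increments along the level sets of $P_\theta$.

\begin{lemma}\label{lem:gauss}
Let $\theta\in\Theta$ and $0<b<d<e<\xb$. Assume that $\nu\ge\theta$ on a neighbourhood of $[0,b]\cup[d,e]$, and that $M_\theta$ meets both $[0,b)$ and $(d,e)$. Put $U=\inf_{[0,b]}\beta_\theta^Z$ and $V=\inf_{[d,e]}\beta_\theta^Z$. Then
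\[
\pr(U=V)=0,\qquad\pr(U<V)>0,\qquad\pr(U>V)>0.
\]
Consequently, $(\beta^Z_\theta)_{\theta\in\Theta}$ is almost surely a tie-breaker.
\end{lemma}

\begin{proof}
Both $U$ and $V$ are finite by Lemma~\ref{lem:structure}(c). For $x<y$ with $P_\theta(x)=P_\theta(y)$, let
\[
\xi(x,y)=\one\{x<X\le y\}-\theta\big(\min(X,y)-\min(X,x)\big).
\]
This variable has mean zero, vanishes when $X\le x$, and is constant when $X>y$. Two such variables on non-overlapping intervals are therefore uncorrelated, and the corresponding increments of $Z_\theta$ are independent.

Let $A$ be the set of maximizers of $P_\theta$ on $[0,\xb]$. By Lemma~\ref{lem:structure}(a), $A$ contains $M_\theta\cap[0,b]$ and a point beyond $b$. Let $p_0$ be the first point of $M_\theta\cap[d,e]$, and let $w=\max(A\cap[0,p_0])$. Since $p_0$ maximizes $P_\theta$ on $[p_0,\xb]$, either $p_0\in A$ or $A\subset[0,p_0)$. In both cases $w>b$.

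Put $\Gamma=Z_\theta(w)-Z_\theta(\min A)$ and write
\[
Z_\theta=Z'+\Gamma\,\frac{\Cov(Z_\theta(\cdot),\Gamma)}{\Var\Gamma},
\]
with $Z'$ independent of $\Gamma$. The increments that define $V$ are uncorrelated with $\Gamma$, so $V$ is a function of $Z'$. For $x\in M_\theta\cap[0,b]$, $y\in Y(x)$ and $y'=\min(y,w)$, we claim that
\begin{equation}\label{eq:cov}
\Cov\big(Z_\theta(y)-Z_\theta(x),\Gamma\big)=\E\,\xi(x,y')^2\ge c_0\,\big(G(y)-G(x)\big),
\end{equation}
where $c_0>0$ does not depend on $x$ or $y$. The equality follows from the independence of increments. For the inequality there are two cases.
\begin{itemize}
\item If $y'-x\le1/(2\theta)$, then $\xi(x,y')\ge1/2$ on $\{x<X\le y'\}$. This event has probability $\theta(G(y')-G(x))$, and $G(y')-G(x)\ge\frac{G(w)-G(b)}{\E X}(G(y)-G(x))$.
\item Otherwise $|\xi(x,y')|\ge\min(|1-\theta(X-x)|,1/2)\,\one\{X>x\}$. The second moment of the right side is continuous and positive in $x\in[0,b]$, and $G(y)-G(x)\le\E X$.
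\end{itemize}
By \eqref{eq:cov}, $\Var\Gamma>0$, and given $Z'$ the variable $U$ increases with $\Gamma$ at rate at least $c_0/\Var\Gamma$. The three statements follow.

Finally, if $\beta_\theta^Z$ has a tie $q<p$ at a finite level, then $U=V$ for some rationals $q<b<d<p<e$ that satisfy the hypotheses. There are countably many choices of $(\theta,b,d,e)$.
\end{proof}

\section{Convergence of the shifted empirical index}

The unshifted index blows up just before each sample, and the shifted one is infinite off the grid. What determines the schedule is the infimum of the index over intervals, so we use epi-convergence \cite{RW}. We write $\kappa_n\xrightarrow{e}\kappa$ if, for every $x\in[0,\xb)$,
\begin{itemize}
\item $\liminf\kappa_n(x_n)\ge\kappa(x)$ for every sequence $x_n\to x$, and
\item $\limsup\kappa_n(x_n)\le\kappa(x)$ for some sequence $x_n\to x$, called a \emph{recovery sequence}.
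\end{itemize}

The shift biases the index by a term of order $h=1/\Delta$, but this term does not change the policy. To see this, let $H_n=G_n-\frac h2F_n$ and define
\[
\nu_n(x)=\max_{y\in D_n,\ y>x}\frac{F_n(y)-F_n(x)}{H_n(y)-H_n(x)}
\]
where $\hat\nu_n(x)$ is finite, and $\nu_n(x)=+\infty$ elsewhere. Where they are finite, the two indices satisfy $1/\nu_n=1/\hat\nu_n-h/2>0$. So $\nu_n$ is a step index with the same policy as $\hat\nu_n$.

Ties require one more order of precision, for which we make the following assumption.

\begin{assumption}\label{ass:1}
$\E X^2<\infty$, and one of the following holds.
\begin{itemize}
\item $\Delta_n=\infty$ for all $n$.
\item $\Delta_n/n^{1/4}\to\infty$, and $F$ has a density $f$ that is Lipschitz on $[0,\xb)$ and of bounded variation.
\end{itemize}
\end{assumption}

This covers the densities of \cite{GGO} with the finest grids allowed by their Theorem~1, namely $\Delta\approx n^{1/(2+4\alpha)}$ with $0<\alpha<1/2$. The next lemma is deterministic.

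\begin{lemma}\label{lem:epi}
Consider realizations of the samples such that
\begin{equation}\label{eq:first}
\sup_{D_n}\big(|F_n-F|+|H_n-G|\big)\to0.
\end{equation}
Then $\nu_n\xrightarrow{e}\nu$. If moreover Assumption~\ref{ass:1} holds and
\begin{equation}\label{eq:second}
\sup_{D_n}\big|\sqrt n\,(F_n-\theta H_n-P_\theta)-\phi\big|\to0
\end{equation}
for a function $\phi$ continuous on $[0,\xb]$ and constant beyond, then $\sqrt n(\nu_n-\theta)\xrightarrow{e}\beta^\phi_\theta$.
\end{lemma}

\begin{proof}
For the lower bound, let $x_n\to x$ and $y>x$, and use $\lceil y\rceil_\Delta$ in the definition of $\nu_n(x_n)$. For the recovery sequence, take $\theta'>\nu(x)$ and let $x_n$ maximize $F_n-\theta'H_n$ on $D_n\cap[x,\infty]$. As $x$ is the only maximizer of $P_{\theta'}$ on $[x,\infty]$, we get $x_n\to x$, and $\nu_n(x_n)\le\theta'$ for large $n$. A diagonal argument lets $\theta'\downarrow\nu(x)$.

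This also gives the second claim on $\{\nu>\theta\}$, on $\{\nu<\theta\}$, and by a diagonal argument on the closure of the latter. So let $x\in M_\theta$. Every local maximizer $y$ of $P_\theta$ satisfies
\begin{equation}\label{eq:grid}
\sqrt n\,\big(P_\theta(\lceil y\rceil_\Delta)-P_\theta(y)\big)\to0.
\end{equation}
Indeed, the difference is zero if $\Delta=\infty$ or $y\in\{0,\xb\}$. Otherwise it is $O(h^2)$, since $P_\theta'$ is Lipschitz and vanishes at $y$. In particular \eqref{eq:grid} holds at $x$ and on $Y(x)$.

\emph{Lower bound.} Let $x_n\to x$ with $x_n\in D_n$, and let $y\in Y(x)$. For large $n$ we have $P_\theta(x_n)\le P_\theta(x)=P_\theta(y)$. Using $\lceil y\rceil_\Delta$ in the definition of $\nu_n(x_n)$, we obtain from \eqref{eq:second} and \eqref{eq:grid} that
\[
\sqrt n\,(\nu_n(x_n)-\theta)\ge\frac{\phi(y)-\phi(x)+o(1)}{G(y)-G(x)+o(1)}.
\]

\emph{Recovery sequence.} Take $c>\beta^\phi_\theta(x)$, and let $x_n$ maximize $F_n-(\theta+c/\sqrt n)H_n$ on $D_n\cap[x,\infty]$. Comparing with the point $\lceil x\rceil_\Delta$ gives
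\[
\sqrt n\,\big(P_\theta(x_n)-P_\theta(x)\big)+(\phi-cG)(x_n)\ge(\phi-cG)(x)+o(1).
\]
The first term is nonpositive. So every limit point $y$ of $\min(x_n,\xb)$ lies in $\{x\}\cup Y(x)$ and satisfies $(\phi-cG)(y)\ge(\phi-cG)(x)$. By the choice of $c$, this forces $y=x$. Thus $x_n\to x$, and $\sqrt n(\nu_n(x_n)-\theta)\le c$ for large $n$. Let $c\downarrow\beta_\theta^\phi(x)$.
\end{proof}

\begin{lemma}\label{lem:donsker}
Condition \eqref{eq:first} holds almost surely. Under Assumption~\ref{ass:1}, the sample sets for the various $n$ and the process $Z$ can be built on one probability space so that, almost surely, \eqref{eq:first} holds and \eqref{eq:second} holds with $\phi=Z_\theta$ for every $\theta$.
\end{lemma}

\begin{proof}
Let $\widehat F$ and $\widehat G$ be the unshifted empirical versions of $F$ and $G$. On $D_n$ we have $F_n=\widehat F$ and
\[
H_n(x)-\widehat G(x)=\frac1n\sum_k\zeta(S_k)\one\{S_k\le x\},\qquad\zeta(s)=\lceil s\rceil_\Delta-s-\frac h2.
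\]
Since $|\zeta|\le h/2$, the first claim follows from the Glivenko--Cantelli theorem and the law of large numbers.

The function $\zeta$ integrates to zero on each cell of the grid. So the mean of the last average is at most $h^2/4$ times the total variation of $f$ in absolute value. Its fluctuations are $O_\pr(h/\sqrt n)$ uniformly in $x$, by the maximal inequality for VC classes. Both terms are negligible compared with $n^{-1/2}$.

The functions $\one\{\cdot\le x\}$ and $\min(\cdot,x)$ form a Donsker class, since they are VC-subgraph with a square-integrable envelope. The almost sure representation theorem finishes the proof. See \cite{vdVW} for these three tools.
\end{proof}

\section{The limit schedule}

\subsection{From indices to schedules}

In the next proposition the indices are deterministic, and probabilities refer to the input.

\begin{proposition}\label{prop:stab}
Let $\kappa_n$ be step indices, with schedules $a^n$ and response times $T_i^n$. Assume that $\kappa_n\xrightarrow{e}\nu$. Assume also that, for some $\epsilon_n>0$ and some tie-breaker $(\beta_\theta)$,
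\[
(\kappa_n-\theta)/\epsilon_n\xrightarrow{e}\beta_\theta\qquad\text{for all }\theta\in\Theta.
\]
Then for almost every input, exactly one schedule $a$ follows $\nu$ and all the $\beta_\theta$. Moreover, $a^n\to a$ and $T^n_i\to T_i$ in probability, and $\cL(a^n)\to\cL(a)$ weakly. The $k$-th moments of these distributions converge if $\E X^{k+1}<\infty$.
\end{proposition}

\begin{proof}
Let $\cK=\{\nu\}\cup\{\beta_\theta:\theta\in\Theta\}$. Each $\kappa\in\cK$ is the epi-limit of increasing affine transforms $\kappa^{(n)}$ of $\kappa_n$, and $a^n$ follows $\kappa^{(n)}$ by Lemma~\ref{lem:step}. The difficulty is that an arrival may interrupt a job just after it has passed a low index. We first show that this is unlikely at the ages where it matters.

\medskip\noindent\emph{Step 1: exceptional ages.} Let $\kappa\in\cK$. We single out two kinds of ages $u$.
\begin{itemize}
\item $u$ is a \emph{barrier} if $\kappa(u)<\inf_{(u,b]}\kappa$ for some $b>u$.
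\item $u$ is an \emph{entrance} if $\kappa\ge\kappa(u)$ on $[u,b]$ for some $b>u$, the value $\kappa(u)$ is finite and is taken at some local minimizer, and $u$ itself is not a local minimizer.
\end{itemize}
In both cases $u=\sup\{y\le b:\kappa(y)<c\}$, where $b$ is rational and $c$ is either rational or a local minimum value. So there are countably many such ages.

Fix $\epsilon>0$. Consider the countably many choices of a function $\kappa$, a barrier or entrance $u$ (with its $b$), and a job $j$. Attach to each choice a number $\eta>0$, in such a way that these numbers sum to at most $\epsilon/\lambda$.

For a barrier, let $z=u$. For an entrance, pick $z\in(u-\eta/2,u)$ with $\kappa(z)<\kappa(u)$. Let $z_n\in[0,b]$ be a recovery sequence at $z$, and let $y_n$ minimize $\kappa_n$ on $[z_n,b]$. Every limit point $y$ of $(y_n)$ lies in $[z,b]$ and has $\kappa(y)\le\kappa(z)$. Hence:
\begin{itemize}
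\item for a barrier, $y_n$ is a recovery sequence at $u$;
\item for an entrance, all limit points of $(y_n)$ lie in $[z,u)$.
\end{itemize}

Let $t_n\le\infty$ be the time at which job $j$ is served at age $y_n$ in $a^n$. Given the sizes, this is a stopping time of the arrival process. So an arrival falls in $(t_n,t_n+\eta]$ with probability at most $\lambda\eta$. Let $E_n$ be the event that this happens for none of the choices. Then $\pr(E_n)\ge1-\epsilon$.

The index $\kappa_n$ does not fall below $\kappa_n(y_n)$ on $[y_n,b]$. Therefore, on $E_n$,
\begin{equation}\label{eq:run}
\text{from time $t_n$, job $j$ runs without interruption up to age $\min(y_n+\eta,\,b,\,X_j)$.}
\end{equation}

\medskip\noindent\emph{Step 2: limit points.} Fix an input, and a subsequence along which $E_n$ occurs and $a^n\to a$. We claim that $a$ follows every $\kappa\in\cK$, and that in $a$ no present job is at an entrance at an arrival time.

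Epi-convergence bounds the limit of infima from above on relatively open intervals, and from below on compact intervals. So (R2) passes to the limit, and so does (R1) with $(a_j(s),a_j(t))$ in place of $[a_j(s),a_j(t))$. This gives (R1) itself unless $u=a_j(s)<a_j(t)$ is a barrier.

Suppose it is one. Then $t_n\le t$ for large $n$, and we may assume $t_n\to t^*$. By \eqref{eq:run}, $a_j(t^*+v)=u+v$ for small $v\ge0$, so $s\le t^*\le t$. For large $n$ we have $r_i\le s<t_n+\eta$, hence $r_i\le t_n$ by $E_n$. So job $i$ is present at $t_n$ in $a^n$, and $\kappa^{(n)}(y_n)\ge\kappa^{(n)}(a^n_i(t_n))$. In the limit, $\kappa(u)\ge\kappa(a_i(t^*))$. This proves (R1).

Now suppose that job $j$ is present at an arrival time $r$ and that $a_j(r)=u$ is an entrance. For large $n$,
\[
y_n<a^n_j(r)<\min(y_n+\eta,\,b,\,X_j).
\]
The left inequality gives $t_n<r$, hence $t_n+\eta<r$ by $E_n$. The right inequality then contradicts \eqref{eq:run}.

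\medskip\noindent\emph{Step 3: uniqueness.} Let $a$ have the two properties of Step 2, and let $a'\ne a$ also follow every $\kappa\in\cK$. Let $\tau$ be the last time up to which they agree. Choose $t>\tau$ with $a(t)\ne a'(t)$ and no arrival in $(\tau,t]$. Below, ages without a time argument are taken at time $t$.

The total work done is the same in both schedules. So there are jobs $i<j$, with $r_j\le\tau$, such that $a_i-a'_i$ and $a_j-a'_j$ have opposite signs. The common age $u=a_i(r_j)=a'_i(r_j)$ is less than $X_i$, so it is not an entrance. From here on the two schedules play symmetric roles, and we assume $a_i>a'_i$ and $a_j<a'_j$.

Throughout $[r_j,t]$, job $j$ is present in $a$ and job $i$ is present in $a'$. Applying (R1) to both schedules gives, for every $\kappa\in\cK$,
\[
\inf_{[u,a_i)}\kappa\ \ge\ \inf_{[0,a_j]}\kappa\ \ge\ \inf_{[0,a'_j)}\kappa\ \ge\ \inf_{[u,a'_i]}\kappa\ \ge\ \inf_{[u,a_i)}\kappa .
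\]
So these infima have a common value $c$. We show that if $c$ is finite, then $\kappa$ has a tie at level $c$. As $\kappa$ is l.s.c., there is $q\in[0,a_j]$ with $\kappa(q)=c$. It is a local minimizer, and $\inf_{[0,q]}\kappa=c$. A second local minimizer $p>q$ with value $c$ is found as follows.
\begin{itemize}
\item If $u>a'_j$, take $p\in[u,a'_i]$ with $\kappa(p)=c$. Since $\kappa\ge c$ on $[u,a_i)$ and $u$ is not an entrance, $p$ is a local minimizer.
\item If $u\le a'_j$, then $\kappa\ge c$ on $[0,a_i)$. Rule (R2) for $a'$ gives $p\in[a'_j,a'_i]$ with $\kappa(p)\le c$, and this $p$ is a local minimizer.
\end{itemize}

Take first $\kappa=\nu$. The common value $\theta$ is finite, because $\nu$ is finite on a dense set. Hence $\theta\in\Theta$. Moreover, $\nu\ge\theta$ on $[0,a'_j)$ and this interval meets $M_\theta$.

Take next $\kappa=\beta_\theta$. The common value is larger than $-\infty$, since it is attained in $[0,a_j]$. It is less than $+\infty$, since $\beta_\theta$ is finite on a dense subset of $M_\theta$. So $\beta_\theta$ has a tie at a finite level, which is a contradiction.

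\medskip\noindent\emph{Step 4: convergence of the schedules.} Suppose that $(a^n)$ is not Cauchy in probability. Then for some $\epsilon>0$ and some $n_k,n'_k\to\infty$, we have $\pr(\dist(a^{n_k},a^{n'_k})>\epsilon)\ge3\epsilon$. With probability at least $\epsilon$, this event occurs together with $E_{n_k}\cap E_{n'_k}$ for infinitely many $k$. By compactness and Step 2 we obtain two distinct limit points, which contradicts Step 3.

So $a^n$ converges in probability to some $a$, and almost surely along a subsequence. With probability at least $1-\epsilon$, the event $E_n$ occurs infinitely often along this subsequence. As $\epsilon$ is arbitrary, Steps 2 and 3 show that $a$ is almost surely the only schedule that follows every $\kappa\in\cK$.

\medskip\noindent\emph{Step 5: response times.} Steps 1--4 remain valid if $X_i$ is replaced by a constant $x'<\xb$. Let $\tilde a^n\to\tilde a$ be the resulting schedules, which are independent of $X_i$. On $\{X_i<x'\}$, the schedules $a^n$ and $\tilde a^n$ agree until job $i$ reaches age $X_i$.

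The function $\tilde a_i$ spends positive time at only countably many ages. As $F$ is continuous, almost surely $X_i$ is not one of them. So the time at which $\tilde a^n_i$ reaches $X_i$ converges to the only time at which $\tilde a_i=X_i$, which is the completion time of job $i$ in $a$. Letting $x'\uparrow\xb$ gives $T^n_i\to T_i$ in probability.

The claims on $\cL$ follow by dominated convergence. Indeed $\E N<\infty$, we have $T_i^n\le B$ for $i\le N$, and $\E[NB^k]<\infty$ when $\E X^{k+1}<\infty$.
\end{proof}

\subsection{The limit of the learned schedule}

We can now state the main result.

\begin{theorem}\label{th:main}
Consider a stable M/G/1 queue with a continuous size distribution $F$, and let $\Delta_n\to\infty$, the value $\infty$ being allowed.
\begin{enumerate}[label=(\alph*)]
\item Assume $\Theta=\emptyset$. For almost every input there is exactly one Gittins schedule $a$. For almost every sequence of samples, the learned schedule and each response time converge in probability to those of $a$. Moreover, $\cL_n\to\cL(a)$ weakly, and the $k$-th moments converge if $\E X^{k+1}<\infty$.
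\item Assume $\Theta\ne\emptyset$ and Assumption~\ref{ass:1}. On the probability space of Lemma~\ref{lem:donsker}, the same convergences hold almost surely, where $a$ is now the only Gittins schedule that follows all the Brownian indices $\beta^Z_\theta$. This limit is random: its response time $T_1$ is not almost surely equal to a function of the input.
\end{enumerate}
In particular, under Assumption~\ref{ass:1}, the shifted empirical Gittins policy is reproducible at $F$ if and only if $\nu$ has no tie.
\end{theorem}

\begin{proof}
The convergences follow from Lemmas~\ref{lem:gauss}--\ref{lem:donsker} and Proposition~\ref{prop:stab}, applied with $\kappa_n=\nu_n$ and $\epsilon_n=n^{-1/2}$. It remains to show that the limit in (b) is random.

Let $q<p$ be a tie of $\nu$ at level $\theta$. By Lemma~\ref{lem:structure}, $q$ maximizes $P_\theta$ on $[0,\xb]$ and $Y(q)\neq\emptyset$. As in the proof of Lemma~\ref{lem:gauss}, there is $w\in Y(q)$ with $w\le p$. Take also $y\in Y(p)$. Then $\nu\ge\theta$ on $[0,w)$ and on $[p,y)$. Moreover, $F$ gives positive mass to $(q,w)$ and to $(p,y)$, because $P_\theta$ takes equal values at their ends.

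So with positive probability the input satisfies the following conditions:
\begin{itemize}
\item $b:=X_2\in(q,w)$ and $e:=X_1\in(p,y)$;
\item $d:=r_2-r_1\in(b,p)$ is so close to $p$ that $\nu\ge\theta$ on a neighbourhood of $[d,p]$;
\item $r_3>r_1+b+e$.
\end{itemize}
Fix such an input, and choose $b'\in(q,b)$ and $e'\in(p,e)$. By Lemma~\ref{lem:gauss}, both events
\[
\Big\{\inf_{[0,b]}\beta^Z_\theta>\inf_{[d,e']}\beta^Z_\theta\Big\}
\qquad\text{and}\qquad
\Big\{\inf_{[0,b']}\beta^Z_\theta<\inf_{[d,e]}\beta^Z_\theta\Big\}
\]
have positive probability. On the first, (R1) prevents job 1 from completing while job 2 is present, so $T_1=e+b$. On the second, (R1) prevents job 2 from passing age $b'$ while job 1 is present, so $T_1\le e+b'$.

Two independent sets of samples lead to two independent copies of $Z$. The two limits of $T_1^n$ therefore differ with positive probability.
\end{proof}

\subsection{Exponential job sizes}

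Let $F(x)=1-\exp(-x)$. Then $G=F$, $\nu\equiv1$, $M_1=[0,\infty)$ and $Y(x)=(x,\infty]$. The process $Z_1$ has independent increments and variance $F(x)$. So $Z_1=W\circ F$ for a standard Brownian motion $W$, and
\[
\beta_1^Z(x)=\sup_{F(x)<t\le1}\frac{W(t)-W(F(x))}{t-F(x)}.
\]
The lowest index met by a job of size $x$ is the left slope, at $F(x)$, of the least concave majorant of $W$ on $[0,1]$. The limit policy thus sorts the jobs into infinitely many priority classes, one for each face of the majorant. By \cite[Theorem 1]{PU12}, the probabilities of these classes have the Poisson--Dirichlet distribution with parameter $1$.

The next theorem shows how little is determined in this case. Here $\dist$ is the L\'evy--Prokhorov distance.

\begin{theorem}\label{th:mm1}
Consider a stable M/M/1 queue, with $\Delta_n=\infty$ or $\Delta_n/n^{1/4}\to\infty$. Let $\kappa:[0,\infty)\to\R$ be any continuous function without ties. For almost every input, exactly one schedule $a^\kappa$ follows $\kappa$. For every $\eta>0$,
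\[
\liminf_{n\to\infty}\pr\big(\dist(\cL_n,\cL(a^\kappa))<\eta\big)>0.
\]
In particular, this applies both to FCFS and to FB, so $\cL_n$ has no deterministic limit.
\end{theorem}

\begin{proof}
Replacing $\kappa$ by $\arctan\kappa$, we may assume that it is bounded. We first show that $\kappa$ is of the form $\beta_1^\phi$. This is a simple deterministic case of the representation of Bank and El Karoui \cite{BEK}. Let $c(x,u)=\min_{[x,u]}\kappa$, and let
\[
\phi(x)=C-\int_x^\infty c(x,u)\,dF(u),
\]
with $C$ chosen so that $\phi(0)=0$. This function is continuous on $[0,\infty]$. For $x<y\le\infty$,
\[
\phi(y)-\phi(x)=\int_x^yc(x,u)\,dF(u)+\int_y^\infty\big(c(x,u)-c(y,u)\big)\,dF(u).
\]
The second integrand is nonpositive, so $\beta^\phi_1(x)\le\kappa(x)$. Now let $y\le\infty$ be the first age after $x$ at which $\kappa\le\kappa(x)-\epsilon$. Then the second integral vanishes, and the first is at least $(\kappa(x)-\epsilon)(F(y)-F(x))$. Hence $\beta_1^\phi=\kappa$.

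Let $\Omega_{n,\epsilon}$ be the event that the suprema in \eqref{eq:first} and \eqref{eq:second}, for this $\phi$ and $\theta=1$, are both below $\epsilon$. The Wiener measure has full support, so Lemma~\ref{lem:donsker} gives $\liminf_n\pr(\Omega_{n,\epsilon})>0$ for every $\epsilon>0$.

Take any realizations in $\Omega_{n_k,\epsilon_k}$, with $n_k\to\infty$ and $\epsilon_k\to0$. Lemma~\ref{lem:epi} and Proposition~\ref{prop:stab} apply to them, with the tie-breaker $\kappa$. A schedule that follows $\kappa$ also follows the constant $\nu$. So $a^\kappa$ exists and is unique, and $\cL_{n_k}\to\cL(a^\kappa)$. It follows that, for some $\epsilon>0$ and all large $n$, we have $\dist(\cL_n,\cL(a^\kappa))<\eta$ on $\Omega_{n,\epsilon}$.

The choices $\kappa=F$ and $\kappa=-F$ give FCFS and FB, whose response time distributions differ \cite{MN05}.
\end{proof}

\section{Reproducibility and tails}

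\subsection{The price of a reproducible schedule}\label{ssec:price}

We now ask whether another learner could avoid the random limit. Fix $\lambda>0$ and $\bar\rho<1$. Let $\cA$ be the class of distributions on $[0,1]$ with load at most $\bar\rho$ and with an $L$-Lipschitz density bounded below by $\ell>0$. These are the distributions of \cite{GGO}. Write $J_F(\pi)$ for the mean response time of a policy $\pi$, and $J_F^*$ for the optimum. The worst-case regret of a learner $(\pi_n)$ is
\[
R_n=\sup_{F\in\cA}\E\big[J_F(\pi_n)-J^*_F\big].
\]

We use two published results. The first is \cite[Theorem 5.9]{SvK}: for any size distribution, an index whose ratio to the Gittins index stays in $[1,1+\delta]$ has mean response time at most $(1+\delta)J^*$.

The second is the SOAP formula \cite[Theorem 5.5]{SOAP}, which we state for a piecewise smooth step index $\kappa$ and an arbitrary size distribution. Let $c(u,x)=\min_{[u,x)}\kappa$, and let $\mathcal I(c)$ be the set of maximal intervals of $\{\kappa\ge c\}$. Put $\rho(c)=\lambda G(\inf\{\kappa\le c\})$ and $\rho^+(c)=\lambda G(\inf\{\kappa<c\})$. With $c=c(0,x)$, a job of size $x$ has mean response time
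\begin{equation}\label{eq:soap}
t_F(x)=\frac{\lambda\sum_{I\in\mathcal I(c)}\E\,|I\cap[0,X)|^2}{2(1-\rho(c))(1-\rho^+(c))}+\int_0^x\frac{du}{1-\rho(c(u,x))}.
\end{equation}

\begin{lemma}\label{lem:lip}
Let $F$ and $F'$ be distributions on $(0,1]$, possibly with atoms, with loads at most $\rho'<1$. For every piecewise smooth step index $\kappa$,
\[
|J_F(\kappa)-J_{F'}(\kappa)|\le C\|F-F'\|_\infty,
\]
where $C$ depends only on $\lambda$ and $\rho'$.
\end{lemma}

\begin{proof}
Let $\epsilon=\|F-F'\|_\infty$. We have $\E|I\cap[0,X)|^2=\int_I2(y-\inf I)\bar F(y)\,dy$. So the sum in \eqref{eq:soap} is at most $1$, and it changes by at most $\epsilon$ when $F$ is replaced by $F'$. The loads change by at most $\lambda\epsilon$. Hence $t_F\le C_1$ and $|t_F-t_{F'}|\le C_2\epsilon$ on $(0,1]$.

As $x$ grows, the levels $c(u,x)$ decrease, so the loads increase and the intervals grow and merge. Thus $t_F$ is nondecreasing, which gives $|\int t_F\,d(F-F')|\le C_1\epsilon$.
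\end{proof}

\begin{theorem}\label{th:price}
Let $\ell$ be small enough and $L$ large enough, depending on $\lambda$ and $\bar\rho$.
\begin{enumerate}[label=(\alph*)]
\item There is $F_0\in\cA$ such that every learner that is reproducible at $F_0$ has $\sqrt n\,R_n\to\infty$.
\item Let $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$, and take $\Delta=\infty$. The policy of the tilted index $(1+\delta_nx)\,\hat\nu_n(x)$ is reproducible at every continuous $F$ with finite variance and $\rho<1$. It has $R_n=O(\delta_n)$.
\end{enumerate}
Hence, for positive $\delta_n\to0$, a learner that is reproducible on $\cA$ with $R_n=O(\delta_n)$ exists if and only if $\sqrt n\,\delta_n\to\infty$.
\end{theorem}

\begin{proof}[Proof of (a)]
\emph{A distribution with two optimal policies.} Let $b=1/2$ and $0<m_0<\min(1/4,\bar\rho/\lambda)$. Choose a smooth function $m$ on $[0,1]$ with $-1/2\le m'\le0$, equal to $m_0$ on $[0,b]$ and to $(1-x)/2$ near $1$. Let $F_0$ have hazard rate $(1+m')/m$.

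Then $m$ is the mean residual size of $F_0$. Its density $f_0$ is smooth and positive, and it is constant near $1$. We take $\ell<\min f_0$ and $L>\max|f_0'|$. Since $m\le m_0$, we have $\nu\ge1/m_0$, with equality on $[0,b]$. So $\nu$ has a tie, and $\pi^0=\mathrm{FCFS}$ is optimal for $F_0$.

Let $\pi^1$ be the policy of the index equal to $0$ at age $b$ and to $1$ elsewhere. For any $F$, put $\bar W=\lambda\E X^2/(2(1-\rho))$, $\rho_b=\lambda G(b)$ and $m_F=\E[X-b\mid X>b]$. Under $\pi^1$, formula \eqref{eq:soap} gives
\[
t_F(x)=x+\frac{(1-\rho)\bar W-\lambda b\bar F(b)m_F}{1-\rho_b}\quad(x\le b),
\qquad
t_F(x)=x+\frac{\bar W+b\rho_b}{1-\rho_b}\quad(x>b).
\]
Under $\pi^0$ it gives $x+\bar W$. Using $\E X=G(b)+\bar F(b)m_F$, we find
\begin{equation}\label{eq:diff}
J_F(\pi^1)-J_F(\pi^0)=\frac{\lambda\bar F(b)(\bar W+b)}{1-\rho_b}\,(\E X-m_F).
\end{equation}
This vanishes at $F_0$, so $\pi^1$ is also optimal for $F_0$.

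\emph{A perturbation.} Take a smooth $g$ supported in $(b,1)$, with $\int g\,dF_0=0$ and $\int xg\,dF_0\ne0$. Let $F_t$ have density $(1+tg)f_0$, and let $\rho_t$ be its load. Then $F_t\in\cA$ for small $|t|$. At $F_t$ we have $\E X-m_F=t\,(1-1/\bar F_0(b))\int xg\,dF_0$. So \eqref{eq:diff} has a nonzero derivative at $t=0$.

For any policy $\pi$, define
\[
\Phi_t(\pi)=\frac{J_{F_t}(\pi)}{1-\rho_t}=\E_{F_t}\sum_{i\le N}T_i=\E_{F_0}\Big[\sum_{i\le N}T_i\prod_{i\le N}(1+tg(X_i))\Big].
\]
The sizes are at most $1$, so $\sum_{i\le N}T_i\le N^2$ and $N$ has an exponential moment. Therefore, uniformly in $\pi$,
\begin{equation}\label{eq:expand}
\Phi_t(\pi)=\Phi_0(\pi)+t\Psi(\pi)+O(t^2),\qquad\Psi(\pi)=\E_{F_0}\Big[\sum_{i\le N}T_i\sum_{i\le N}g(X_i)\Big].
\end{equation}
The functional $\Psi$ is bounded, and $\Psi(\pi^0)\ne\Psi(\pi^1)$ by the previous paragraph.

\emph{Conclusion.} Let $(\pi_n)$ be reproducible at $F_0$. By dominated convergence, the difference between two independent copies of $\Psi(\pi_n)$ tends to $0$ in probability. So every subsequence has a further subsequence along which $\Psi(\pi_n)$ tends in probability to a constant $\psi$. We work along it. Choose $\pi^*\in\{\pi^0,\pi^1\}$ with $\sigma:=\psi-\Psi(\pi^*)\ne0$.

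Fix $K>0$ and let $t=\operatorname{sign}(\sigma)K/\sqrt n$. The likelihood ratio of $n$ samples from $F_t$ with respect to $F_0$ has second moment at most $\exp(K^2\int g^2dF_0)$. By the Cauchy--Schwarz inequality, $\Psi(\pi_n)\to\psi$ in probability also when the samples come from $F_t$.

Since $\Phi_0(\pi_n)\ge\Phi_0(\pi^*)$, the expansion \eqref{eq:expand} shows that $\Phi_t(\pi_n)-\Phi_t(\pi^*)\ge|t\sigma|/2$ with probability tending to $1$. The regret is always nonnegative, so
\[
\liminf\sqrt n\,R_n\ge(1-\bar\rho)K|\sigma|/2.
\]
As $K$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of (b)]
\emph{Reproducibility.} Work on the probability space of Lemma~\ref{lem:donsker}. The function $\kappa_n(x)=(1+\delta_nx)\hat\nu_n(x)$ is a step index, and $\kappa_n\xrightarrow{e}\nu$. For $\theta\in\Theta$,
\[
\frac{\kappa_n(x)-\theta}{\delta_n}=\theta x+\frac{1+\delta_nx}{\sqrt n\,\delta_n}\,\sqrt n\,(\hat\nu_n(x)-\theta).
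\]
Let $x\in M_\theta$. By Lemma~\ref{lem:epi}, the last term has a nonnegative lower limit along every sequence $x_n\to x$, since $\beta_\theta^Z(x)>-\infty$. If $\beta_\theta^Z(x)$ is finite, this term tends to $0$ along a recovery sequence. Such points are dense in $M_\theta$, so a diagonal argument gives the epi-limit $\theta x$ on all of $M_\theta$.

The epi-limit is $+\infty$ on $\{\nu>\theta\}$ and $-\infty$ on the closure of $\{\nu<\theta\}$. These limits form a tie-breaker, because $\theta x$ is injective, and they do not depend on the samples. By Proposition~\ref{prop:stab}, the response times converge in probability to functions of the input.

\emph{Regret.} Let $F\in\cA$. Its index $\nu$ is continuous and positive on $[0,1)$. Near $1$, the hazard rate is increasing, because $\log f$ is Lipschitz and $f/\bar F\to\infty$. So $\nu$ is the inverse of the mean residual size there, and it is increasing. Hence $\nu$ can be approximated within any factor $1+\eta$ by a piecewise smooth step index. This shows that $J_F^*$ is the infimum of $J_F(\kappa)$ over such indices.

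Put $\epsilon=\|F_n-F\|_\infty$. If $\lambda\epsilon\le(1-\bar\rho)/2$, Lemma~\ref{lem:lip} applies to $F$ and $F_n$. It gives $J^*_{F_n}\le J^*_F+C\epsilon$, and then
\[
J_F(\kappa_n)\le J_{F_n}(\kappa_n)+C\epsilon\le(1+\delta_n)J^*_{F_n}+C\epsilon\le(1+\delta_n)(J^*_F+C\epsilon)+C\epsilon .
\]
Formula \eqref{eq:soap} also bounds $J_F(\kappa_n)$ by a constant, whatever the samples. By the Dvoretzky--Kiefer--Wolfowitz inequality, $\E\epsilon=O(n^{-1/2})$, and the condition on $\epsilon$ fails with exponentially small probability. Thus $R_n=O(\delta_n+n^{-1/2})$.
\end{proof}

The last computation also holds with $\delta_n=0$. So the rate $n^{-1/2}$ is attainable on $\cA$, and it is reproducibility that rules it out in (a).

\subsection{The tail of the response time}

Theorem~\ref{th:main} covers the distribution and its moments. It does not extend to the decay rate
\[
\gamma_n=\limsup_{t\to\infty}-\frac1t\log\cL_n\big((t,\infty)\big).
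\]
For the light-tailed sizes considered below, the busy period satisfies
\[
\lim_{t\to\infty}-\frac1t\log\pr(B>t)=\gamma_B:=\sup_{s\ge0}\big\{s-\lambda(\E\exp(sX)-1)\big\},
\]
and no work-conserving policy has a smaller decay rate \cite{MN05,NZ06}.

\begin{theorem}\label{th:tail}
Assume that $\rho<1$, that $\xb=\infty$, and that $F$ has a hazard rate tending to $\mu\in(0,\infty)$. Let $m^*=\sup_x\E[X-x\mid X>x]$, and let $p_*$ be the smallest root in $[0,1]$ of $p=\exp(-\mu m^*(1-p))$. If $\Delta_n\to\infty$, the value $\infty$ being allowed, then for every $\eta>0$,
\[
\liminf_{n\to\infty}\pr(\gamma_n\le\gamma_B+\eta)\ge p_*.
\]
\end{theorem}

\begin{proof}
Let $m_n(x)=(G_n(\infty)-G_n(x))/(1-F_n(x))$, for $x\in D_n$ below the largest shifted sample. Let $x^*$ be the first maximizer of $m_n$. We have $\hat\nu_n\ge1/m_n$. Equality holds at $x^*$, because $G_n(y)-G_n(x^*)\ge m_n(x^*)(F_n(y)-F_n(x^*))$ for $y>x^*$ in $D_n$. So every age below $x^*$ has a strictly larger index than $x^*$.

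A job is therefore served at age $x^*$ only when every later arrival has completed or has reached age $x^*$. Fix $K>0$. If $x^*\ge K$, the response time of a job larger than $x^*$ stochastically dominates the busy period of the queue with sizes $\min(X,K)$. Such jobs have positive probability, so
\[
\gamma_n\le\sup_{s\ge0}\big\{s-\lambda(\E\exp(s\min(X,K))-1)\big\}.
\]
The functions in braces are continuous and decrease with $K$. For $K\ge1$ they are negative outside a fixed compact set. So their suprema decrease to $\gamma_B$, and it is enough to prove that $\liminf\pr(x^*>K)\ge p_*$ for each $K$.

On $D_n\cap[0,K]$, the function $m_n$ converges uniformly to the mean residual size, which is at most $m^*$. Let $s_0\ge s_1\ge\cdots$ be the shifted samples in decreasing order. The hazard rate tends to $\mu$ and the shift tends to $0$. So by R\'enyi's representation of exponential order statistics, the variables $i(s_{i-1}-s_i)$, $i\le k$, converge jointly in law to $E_i/\mu$, where the $E_i$ are independent standard exponentials. With probability tending to $1$, we have $s_0>\dots>s_k>K$, and then
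\[
m_n(s_j)=\frac1j\sum_{i=1}^ji\,(s_{i-1}-s_i)\qquad(1\le j\le k).
\]
Letting $n\to\infty$ and then $k\to\infty$, we get
\[
\liminf\pr(x^*>K)\ge\pr\big(E_1+\dots+E_j>j\mu m^*\text{ for some }j\big).
\]
Let $\Pi$ be the unit Poisson process with gaps $E_i$. The last event says that the walk $1+\Pi(j\mu m^*)-j$ reaches $0$. This is the extinction of a Galton--Watson process with Poisson$(\mu m^*)$ offspring, and it has probability $p_*$.
\end{proof}

For Erlang-$2$ sizes, the hazard rate is strictly increasing. So $\nu$ has no tie, and the Gittins policy is FCFS, whose decay rate is the largest possible and exceeds $\gamma_B$ \cite{SvK}. By Theorem~\ref{th:main}, the learned schedule converges to FCFS, and so do all moments of the response time. Yet $\mu m^*=2$ and $p_*\approx0.203$. For large $n$, at least one training set in five gives a decay rate arbitrarily close to the worst possible one.

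\end{document}
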